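# Screen, Match, Evaluate: Offline Constrained Reinforcement Learning with Optimal Dependence on Each Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline constrained reinforcement learning (RL) with a policy class $\Pi$, a value class $\mathcal F$ that realizes the action values of $\Pi$, and a weight class $\mathcal W$ that realizes the importance weight of one optimal policy. Existing guarantees charge for these classes at order $1/\epsilon^2$. We show that only the smaller of $\Pi$ and $\mathcal W$ has to be paid for at this order. With effective horizon $H$ and weights bounded by $C_\infty$, our algorithm finds an $\epsilon$-optimal, $\epsilon$-feasible policy from
$$
\mathcal O\left(\frac{C_\infty H^3\log\min\{|\Pi|,|\mathcal W|\}}{\epsilon^2}+\frac{C_\infty H^2\log(|\mathcal F||\Pi||\mathcal W|)}{\epsilon}\right)
$$
transitions, for fixed confidence and a fixed number of constraints. It needs neither Slater's condition, all-policy concentrability, nor an evaluation oracle. For learners that return a mixture of policies in $\Pi$, we prove a lower bound that matches both terms up to a universal constant.

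## 1 INTRODUCTION

In offline constrained RL, a learner uses logged transitions to find a policy with high reward whose expected costs stay below given thresholds. When the state space is large, the learner relies on function classes, and the main statistical question is what each class costs in data.

Hong, Li and Tewari [6] showed that Bellman completeness can be replaced by two realizability conditions. A class $\mathcal F$ must contain the action values of every policy in $\Pi$, and a class $\mathcal W$ must contain the *marginalized importance weight* (MIW) of an optimal policy. Their algorithm, PDCA, has sample complexity
$$
\mathcal O\left(\frac{C_{\ell_2}^2H^4\log(I|\mathcal F||\Pi||\mathcal W|/\delta)}{\varphi^2\epsilon^2}\right). \tag{1}
$$
Here $H=1/(1-\gamma)$, $I$ is the number of constraints, $\varphi$ is a known Slater margin, and $C_{\ell_2}$ bounds the concentrability of all policies. They also assume oracles for policy optimization and policy evaluation.

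Later work relaxed the coverage assumption [10, 21, 24]. As far as we know, all of these analyses still pay for the value or weight classes at order $1/\epsilon^2$, through uniform convergence. We determine the true price of each class. Our contributions are as follows.

- We give an algorithm whose $1/\epsilon^2$ term involves only $\log\min\{|\Pi|,|\mathcal W|\}$. The value class, and the larger of the other two classes, enter at order $1/\epsilon$ (Theorem 1). The assumptions are weaker than those behind (1).
- We prove a matching lower bound (Theorem 3). For fixed $I$, this determines the minimax sample complexity jointly in $\epsilon$, $\delta$, $H$, $C_\infty$ and the three class sizes, with no logarithmic gap.
- We obtain the same rate against any feasible mixture of policies with realizable MIWs. We obtain exact feasibility when a strictly feasible policy has a realizable MIW (Corollary 1).

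The results are statistical. The algorithm enumerates the classes and is not oracle efficient.

### 1.1 Related Work

**Offline Constrained RL.** Le et al. [11] assume completeness and all-policy coverage. After [6], three papers obtained $1/\epsilon^2$ rates under partial coverage:

- Wei et al. [21] compete with a reference policy supplied to the learner.
- Zhang et al. [24] use an auxiliary function class and knowledge of the data distribution.
- Ko, Tewari and Hong [10] give an oracle-efficient method under Slater's condition, all-policy value realizability and realizability of an optimal MIW. This is the closest work to ours.

Tabular and linear models are treated in [4, 7].

**Offline RL without Completeness.** Value realizability and concentrability alone are insufficient [5], and our lower bound borrows the planted-subset idea of that paper. Jiang and Huang [8] observed that either realizability condition yields valid bounds on a policy's value. Zhu et al. [25] prove the unconstrained counterpart of (1) under single-policy coverage, and Theorem 1 with $I=0$ also improves that rate. Without a weight class, Xi and Xie [22] show that $H^4/\epsilon^2$ samples (in our units) can be necessary even under completeness.

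**Doubly Robust Methods.** We use the doubly robust estimator of [9, 16]. Its nuisance errors are known to be of second order in policy evaluation [17, 19], and in policy learning when the nuisances of *every* policy can be estimated [1, 12]. Here only one policy is assumed to be covered, and the learner does not know which. Those results also give no way to remove $\log|\Pi|$ from the leading term.

**Techniques.** The stability of temporal-difference (TD) learning under on-policy weighting is due to [14]; see [13] for its Dirichlet-form version and [18] for occupancy weighting. The total-variance bound is classical [2]. Selection by pairwise tests follows [3, 23], and our test statistic has the product form used in [20]. The ingredients we believe to be new are the matching argument and the weighted energy inequality of Lemma 3.

**Table 1.** Guarantees with all-policy value realizability and one realizable MIW. Dependence on $H$, $I$, $\delta$ and coverage constants is omitted.

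| Algorithm | Coverage | Slater | Comparator | Sample complexity |
|---|---|---|---|---|
| PDCA [6] | all policies | yes | optimal | $\log(\lvert\mathcal F\rvert\lvert\Pi\rvert\lvert\mathcal W\rvert)/\epsilon^2$ |
| WSAC [21] | one policy | no | given reference | order $1/\epsilon^2$ |
| PDOCRL [10] | one policy | yes | optimal | order $1/\epsilon^2$ |
| SME (this paper) | one policy | no | optimal | $\log\min\{\lvert\Pi\rvert,\lvert\mathcal W\rvert\}/\epsilon^2+\log(\lvert\mathcal F\rvert\lvert\Pi\rvert\lvert\mathcal W\rvert)/\epsilon$ |

## 2 PRELIMINARIES & NOTATIONS

**Notation.** We write $[N]=\{1,\dots,N\}$ and $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The symbols $c,c'$ denote positive universal constants. We fix an accuracy $\epsilon\in(0,H]$ and a confidence level $\delta\in(0,1)$, and set
$$
\alpha=\frac{\epsilon}{24H},\qquad \beta=\frac{10^{-6}\epsilon}{H},\qquad \zeta=\frac{\beta}{H}.
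$$
Thus $\alpha>40000\beta$. No attempt is made to optimize constants.

### 2.1 Constrained Markov Decision Process

The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large. The kernel $P$ is unknown. The initial state $s_0$, the discount $\gamma\in(0,1)$ and the signals $\mathcal U=\{R,C_1,\dots,C_I\}$ are known. Each signal maps $\mathcal S\times\mathcal A$ to $[0,1]$.

For a stationary policy $\pi$ and $U\in\mathcal U$, let $Q_U^\pi$ be the action value function. Put
$$
V_U^\pi(s)=Q_U^\pi(s,\pi),\qquad J_U(\pi)=V_U^\pi(s_0),\qquad \rho_U(\pi)=J_U(\pi)/H.
$$
The normalized discounted occupancy $d^\pi$ satisfies $\rho_U(\pi)=\langle d^\pi,U\rangle$. It is the fixed point of the flow operator
$$
(B^\pi p)(s,a)=\pi(a|s)\Big[(1-\gamma)\mathbf 1\{s=s_0\}+\gamma\sum_{\tilde s,\tilde a}p(\tilde s,\tilde a)P(s|\tilde s,\tilde a)\Big].
$$

### 2.2 Function Approximation

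The learner is given a finite class $\Pi$ of stationary policies and a finite class $\mathcal F\subseteq[0,H]^{\mathcal S\times\mathcal A}$.

**Assumption 1 (Value function realizability).** $Q_U^\pi\in\mathcal F$ for all $\pi\in\Pi$ and $U\in\mathcal U$.

### 2.3 Offline Constrained RL

A mixture in $\mathrm{Conv}(\Pi)$ draws one policy at time zero and follows it forever. Values and occupancies are therefore linear in the mixing weights. Given thresholds $\boldsymbol\tau$, we consider the problem
$$
\max_{\pi\in\mathrm{Conv}(\Pi)}J_R(\pi)\quad\text{subject to}\quad J_{C_i}(\pi)\le\tau_i,\quad i\in[I], \tag{OPT}
$$
which is assumed to be feasible.

### 2.4 Offline Dataset

The data are $n=2m$ independent triples with $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$. The distribution $\mu$ is unknown and need not come from a policy. We write $\mathbb E_\mu$ for expectation over one triple, and $\widehat{\mathbb E}_1,\widehat{\mathbb E}_2$ for averages over the two halves of the data.

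### 2.5 Marginalized Importance Weight

The learner is also given a finite class $\mathcal W$ of functions on $\mathcal S\times\mathcal A$. We call $w$ an MIW of $\pi$ if $w\mu=d^\pi$.

**Assumption 2 (Boundedness).** For a known $C_\infty\ge1$, every $w\in\mathcal W$ takes values in $[0,C_\infty]$.

**Assumption 3 (MIW realizability).** Some solution $\pi^\star$ of (OPT) has an MIW $w^\star\in\mathcal W$.

We write $C_{\ell_2}^2=\mathbb E_\mu[(w^\star)^2]$. Let $\tilde\pi^\star(a|s)=d^{\pi^\star}(s,a)/d^{\pi^\star}(s)$ be the stationary form of $\pi^\star$, defined arbitrarily on unvisited states.

**Assumption 4 (Policy approximation).** Some $\pi^\dagger\in\Pi$ satisfies $\sum_sd^{\pi^\star}(s)\|\pi^\dagger(\cdot|s)-\tilde\pi^\star(\cdot|s)\|_1\le\zeta$.

Assumptions 1–3 are made in [6]. Assumption 4 is immediate if $\pi^\star\in\Pi$, as assumed in [10]. It also follows from the no-regret oracle of [6, Definition 3], whose regret $\epsilon_{\rm opt}(K)$ is assumed there to tend to zero.

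**Lemma 1.** *Suppose an algorithm selects $\pi_k\in\Pi$ before seeing $h_k:\mathcal S\times\mathcal A\to[-1,1]$, where $h_k$ may depend on $\pi_k$, as it does in PDCA. Suppose that for every such sequence, with positive probability,*
$$
\frac1K\sum_{k=1}^K\mathbb E_{(s,a)\sim d^{\pi^\star}}[h_k(s,a)-h_k(s,\pi_k)]\le\epsilon_{\rm opt}(K).
$$
*If $\epsilon_{\rm opt}(K)\le\zeta$ for some $K$, then Assumption 4 holds.*

*Proof.* Take $h_k(s,a)=\operatorname{sign}(\tilde\pi^\star(a|s)-\pi_k(a|s))$. The $k$-th summand is then the quantity in Assumption 4 for $\pi_k$, and some summand is at most the average. ∎

## 3 ALGORITHM & MAIN RESULTS

We first describe the algorithm, called Screen-Match-Evaluate (SME), and then state its guarantees. Put
$$
k=\min\{|\Pi|,|\mathcal W|\},\qquad \ell=\log\frac{12(I+1)k}{\delta},\qquad L=\log\frac{20(I+1)|\Pi|^2|\mathcal F|^2|\mathcal W|}{\delta},\qquad \bar\sigma^2=\frac{m\alpha^2}{\ell}.
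$$

### 3.1 Algorithm Structure

For $f:\mathcal S\times\mathcal A\to[0,H]$ and $v:\mathcal S\to[0,H]$, define the TD errors
$$
D_U^\pi f=U(s,a)+\gamma f(s',\pi)-f(s,a),\qquad D_Uv=U(s,a)+\gamma v(s')-v(s).
$$
Both lie in $[-H,H]$. The doubly robust functional is
$$
\Gamma_U(\pi,w,f)=(1-\gamma)f(s_0,\pi)+\mathbb E_\mu[w\,D_U^\pi f].
$$
We write $\widehat\Gamma^j_U$ for the same expression with $\widehat{\mathbb E}_j$ in place of $\mathbb E_\mu$.

SME uses the first half of the data to find pairs $(\pi,w)$ for which this functional is nearly unbiased. These pairs form a bipartite graph on $\Pi$ and $\mathcal W$. SME keeps only a maximal matching of the graph, and evaluates the at most $k$ retained policies on the second half.

### 3.2 Critics

Let $\psi(t)=1+t^2/(12H^2)$, and let $\mathcal V=\{f(\cdot,\pi):f\in\mathcal F,\pi\in\Pi\}$. For a function $T$ of a transition, define
$$
\Lambda_w(T)=\widehat{\mathbb E}_1\log\Big(1+\frac{wT}{240C_\infty H^2}\Big).
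$$
A candidate critic survives if no challenger $g$ accumulates enough evidence against it:
$$
\begin{aligned}
\mathcal F_U(\pi,w)&=\Big\{f\in\mathcal F:\ \Lambda_w\big((g-f)\,\psi(g)\,D_U^\pi f\big)\le\tfrac{2\beta}{C_\infty H}\ \text{ for all }g\in\mathcal F\Big\},\\
\mathcal V_U(w)&=\Big\{v\in\mathcal V:\ \Lambda_w\big((g-v)\,\psi(g)\,D_Uv\big)\le\tfrac{2\beta}{C_\infty H}\ \text{ for all }g\in\mathcal V\Big\}.
\end{aligned}
$$
The factors in front of the TD error are evaluated at $(s,a)$ in the first line and at $s$ in the second.

### 3.3 Compatible Pairs

**Definition 1.** A pair $(\pi,w)\in\Pi\times\mathcal W$ is *compatible* if for every $U\in\mathcal U$ there is $f_U\in\mathcal F_U(\pi,w)$ that passes three tests.

- **(T1)** For all $g\in\mathcal F_U(\pi,w)$,
$$
\big|\widehat\Gamma_U^1(\pi,w,f_U)-\widehat\Gamma_U^1(\pi,w,g)\big|+\tfrac1H\widehat{\mathbb E}_1\big[w(D_U^\pi f_U-D_U^\pi g)^2\big]\le\alpha.
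$$
- **(T2)** $\widehat{\mathbb E}_1[w^2(D_U^\pi f_U)^2]\le\bar\sigma^2$.
- **(T3)** $f_U(\cdot,\pi)\in\mathcal V_U(w)$ and $|\widehat\Gamma_U^1(\pi,w,f_U)-\widehat{\mathbb E}_1[wU]|\le4\alpha$.

Test (T1) controls bias and (T2) controls variance. Test (T3) ensures that a correct weight is paired only with policies whose values are close to those it represents.

### 3.4 Proposed Algorithm

> **Algorithm 1 (SME).** *Input:* the data, $\Pi,\mathcal F,\mathcal W$, $C_\infty$, $\boldsymbol\tau$, $\epsilon$, $\delta$.
>
> 1. **Screen.** Using the first half of the data, find all compatible pairs. Fix witnesses $(f_U)_{U\in\mathcal U}$ for each.
> 2. **Match.** Choose an inclusion-maximal set $\mathcal M$ of compatible pairs in which no policy and no weight appears twice. The policies in $\mathcal M$ form the *shortlist*.
> 3. **Evaluate.** For $(\pi,w)\in\mathcal M$, set $\widehat J_U(\pi)=H\,\widehat\Gamma^2_U(\pi,w,f_U)$. Extend $\widehat J_U$ linearly to mixtures.
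> 4. **Return** a mixture $\bar\pi$ of shortlisted policies that maximizes $\widehat J_R$ subject to $\widehat J_{C_i}\le\tau_i+3\epsilon/4$ for all $i$. If there is none, return any policy in $\Pi$.

### 3.5 Main Results

**Theorem 1.** *Suppose Assumptions 1–4 hold and*
$$
n\ \ge\ c\left(\frac{\min\{C_\infty H^3,\ C_{\ell_2}^2H^4\}\,\ell}{\epsilon^2}+\frac{C_\infty H^2L}{\epsilon}\right).
$$
*Then, with probability at least $1-\delta$, the output of SME satisfies*
$$
J_R(\bar\pi)\ge J_R(\pi^\star)-\epsilon\qquad\text{and}\qquad J_{C_i}(\bar\pi)\le\tau_i+\epsilon\quad\text{for all }i\in[I].
$$

Compared with (1), the leading term has $\ell$ in place of $L$ and no factor $\varphi^{-2}$. The second term is not an additional requirement. The proof of (1) also needs $n\gtrsim C_\infty H^2L/(\varphi\epsilon)$, to control the second summand of the statistical error in [6, Lemma 5]. Since $\varphi\le1$, Theorem 1 is never worse up to constants. With $\Pi$ fixed, for example, $\log|\mathcal F|$ and $\log|\mathcal W|$ can be as large as $H/\epsilon$ at no cost in the rate $C_\infty H^3/\epsilon^2$.

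Theorem 1 follows from a guarantee on the shortlist that does not involve $\boldsymbol\tau$. Call $(\pi,w)\in\Pi\times\mathcal W$ *balanced* if
$$
\|B^\pi(w\mu)-w\mu\|_1\le\zeta.
$$
This holds in particular when $w$ is an MIW of $\pi$. Define
$$
\sigma^2(\pi,w)=\max_{U\in\mathcal U}\ \max\big\{\mathbb E_\mu[w^2U^2],\ \mathbb E_\mu[w^2(D_U^\pi Q_U^\pi)^2]\big\}.
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $m\ge C_\infty HL/\beta$. With probability at least $1-\delta$, both of the following hold.*

*(a) Every shortlisted $\pi$ satisfies $|\widehat J_U(\pi)-J_U(\pi)|\le\epsilon/4$ for all $U$.*

*(b) For every balanced pair $(\pi,w)$ with $\sigma^2(\pi,w)\le\bar\sigma^2/2$, some shortlisted $\pi'$ satisfies $|J_U(\pi')-J_U(\pi)|\le5\epsilon/12$ for all $U$.*

**Corollary 1.** *Let $n(\epsilon)=c\,(C_\infty H^3\ell/\epsilon^2+C_\infty H^2L/\epsilon)$.*

*(a) (Arbitrary comparator.) Under Assumptions 1 and 2 alone, if $n\ge n(\epsilon)$, the conclusion of Theorem 1 holds simultaneously against all feasible mixtures of policies in $\Pi$ that each have an MIW in $\mathcal W$, provided one such mixture exists.*

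*(b) (Exact feasibility.) Suppose some $\pi_s\in\Pi$ has an MIW in $\mathcal W$ and satisfies $J_{C_i}(\pi_s)\le\tau_i-\varphi H$ for all $i$, where $\varphi\in(0,1]$. Put $\epsilon'=\varphi\epsilon/4$, and let Assumptions 1–4 hold at accuracy $\epsilon'$. Run SME at accuracy $\epsilon'$ with thresholds $\tau_i-\epsilon'$ and $n\ge n(\epsilon')$. With probability at least $1-\delta$, its output is feasible for (OPT) and $\epsilon$-optimal.*

For fixed $I$, the $C_\infty$ form of Theorem 1 cannot be improved.

**Theorem 3.** *Let $\gamma\ge1/2$, $C_\infty\ge8$, $\epsilon\le H/384$, $\delta\le1/4$ and $N_\Pi,N_{\mathcal W},N_{\mathcal F}\ge9$. There are spaces, signals, thresholds and classes with $|\Pi|\le N_\Pi$, $|\mathcal W|\le N_{\mathcal W}$ and $|\mathcal F|\le N_{\mathcal F}$ for which the following holds. Suppose a learner returns an element of $\mathrm{Conv}(\Pi)$, and is $\epsilon$-optimal with probability at least $1-\delta$ for every $(P,\mu)$ satisfying Assumptions 1–4. Then*
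$$
n\ \ge\ c'\left(\frac{C_\infty H^3\log(\min\{N_\Pi,N_{\mathcal W}\}/\delta)}{\epsilon^2}+\frac{C_\infty H^2\log(N_{\mathcal F}N_\Pi N_{\mathcal W})}{\epsilon}\right).
$$

## 4 ANALYSIS

This section outlines the proof of Theorem 2. Complete proofs are in the appendices.

### 4.1 Screening Has a Fast Rate

Under a balanced weight, the data look on-policy. The TD error of a wrong critic then correlates with its difference from the true critic. The obstacle is the variance of this correlation, which is large at states where the true value is noisy.

The convex factor $\psi$ makes the mean of the statistic grow at exactly those states. Lemma 3 shows that the mean dominates $1/H^2$ times the second moment. Consequently, every surviving critic $f$ satisfies
$$
\tfrac1H\,\mathbb E_\mu\big[w(D_U^\pi f-D_U^\pi Q_U^\pi)^2\big]=\mathcal O(\beta)
$$
as soon as $m\ge C_\infty HL/\beta$. All surviving critics therefore share nearly the same sampling noise. Comparing them in (T1) costs $L$ only at order $1/\epsilon$.

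### 4.2 A Maximal Matching Loses Nothing

The true action value survives for *every* pair, balanced or not. So (T1) certifies that every compatible pair has small bias.

A balanced pair $(\pi^\circ,w^\circ)$ is compatible, so by maximality $\mathcal M$ uses $\pi^\circ$ or $w^\circ$. In the first case $\pi^\circ$ is shortlisted. In the second case $w^\circ$ is matched to another policy $\pi$. The state-value test in (T3) then forces the estimate for $\pi$ to have nearly the same noise as the estimate for $\pi^\circ$. The two policies thus have close values, and no $1/\epsilon^2$ union bound over $\Pi$ is needed.

## 5 CONCLUSION

Under value and MIW realizability, offline constrained RL pays at order $1/\epsilon^2$ only for the smaller of the policy and weight classes. It pays at order $1/\epsilon$ for the rest, and both prices are unavoidable. We leave open whether an oracle-efficient algorithm attains this rate. Our lower bound allows arbitrary data distributions and requires outputs in $\mathrm{Conv}(\Pi)$. Data generated by a behavior policy, or unrestricted outputs, might permit smaller bounds.

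---

# Supplementary Materials

## A FLOW AND ENERGY LEMMAS

For $u\in[0,1]$ and $t\in[0,H]$, write $u+\gamma t=(1-\gamma)(Hu)+\gamma t$. Convexity of the square gives
$$
(u+\gamma t)^2\le H+\gamma t^2. \tag{2}
$$

**Lemma 2.** *For every pair $(\pi,w)$, we have $\Gamma_U(\pi,w,Q_U^\pi)=\rho_U(\pi)$. If the pair is balanced, the following also hold.*

*(a) $|\Gamma_U(\pi,w,f)-\rho_U(\pi)|\le\beta$ for all $f:\mathcal S\times\mathcal A\to[0,H]$. In particular, $|\mathbb E_\mu[wU]-\rho_U(\pi)|\le\beta$.*

*(b) $\gamma\,\mathbb E_\mu[w\,h(s',\pi)]\le\mathbb E_\mu[w\,h(s,a)]+\zeta\|h\|_\infty$ for all $h\ge0$.*

*(c) $|\mathbb E_\mu[w\,h(s)\,D_UV_U^\pi]|\le\zeta H\|h\|_\infty$ for all $h:\mathcal S\to\mathbb R$.*

*(d) $\sigma^2(\pi,w)\le\min\{2C_\infty H,\ H^2\,\mathbb E_\mu[w^2]\}$.*

*Proof.* Write $Q=Q_U^\pi$, $V=V_U^\pi$ and $p=w\mu$. The first claim follows from $\mathbb E[D_U^\pi Q\mid s,a]=0$. For any $h$, the definition of $B^\pi$ gives
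$$
\langle B^\pi p-p,h\rangle=(1-\gamma)h(s_0,\pi)+\mathbb E_\mu\big[w(\gamma h(s',\pi)-h(s,a))\big]. \tag{3}
$$
For a balanced pair, the left side is at most $\zeta\|h\|_\infty$ in absolute value. This proves (b). Taking $h=f-Q$ proves the first part of (a), and $f=0$ gives the second.

The expectation in (c) equals $\langle p,h\,(Q-V)\rangle$. It vanishes if $p$ is replaced by $B^\pi p$, because under $B^\pi p$ the action is drawn from $\pi$. Since $|Q-V|\le H$, (c) follows.

For (d), the bound $H^2\mathbb E_\mu[w^2]$ is immediate. Taking $h=1$ in (3) gives $\mathbb E_\mu[w]\le1+\beta$, so $\mathbb E_\mu[wU^2]\le2H$. Next, $U+\gamma V(s')$ has conditional mean $Q(s,a)$. By (2), Jensen's inequality and (b) with $h=Q^2$,
$$
\mathbb E_\mu[w(D_U^\pi Q)^2]=\mathbb E_\mu[w(U+\gamma V(s'))^2]-\mathbb E_\mu[wQ^2]\le H(1+\beta)+\zeta H^2\le2H.
$$
Now use $w^2\le C_\infty w$. ∎

The next lemma is the main analytic step. We write $\nu[\cdot]$ for integration against $\nu$.

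**Lemma 3 (Energy inequality).** *Let $\mathcal X$ be finite, and let $\nu$ be a finite measure on triples $(x,u,x')\in\mathcal X\times[0,1]\times\mathcal X$. For $f:\mathcal X\to[0,H]$, write $D_f=u+\gamma f(x')-f(x)$. Suppose that $g:\mathcal X\to[0,H]$ and*

*(H1) $\gamma\,\nu[h(x')]\le\nu[h(x)]+\zeta\|h\|_\infty$ for all $h\ge0$;*

*(H2) $|\nu[h(x)D_g]|\le\zeta H\|h\|_\infty$ for all $h$.*

*Then for every $f:\mathcal X\to[0,H]$, the function $T=(g-f)(x)\,\psi(g(x))\,D_f$ satisfies*
$$
\nu[T]-\frac{\nu[T^2]}{120H^2}\ \ge\ \frac1{10}\nu[(D_f-D_g)^2]-2\zeta H^2.
$$

*Proof.* Put
$$
\xi=(f-g)(x),\qquad \xi'=\gamma(f-g)(x'),\qquad \Delta=\xi-\xi'=D_g-D_f.
$$
Abbreviate $\psi=\psi(g(x))$ and $\psi'=\psi(g(x'))$. Both lie in $[1,13/12]$.

We have $T=\psi\xi\Delta-\psi\xi D_g$ and $2\xi\Delta=\Delta^2+\xi^2-\xi'^2$. Apply (H2) with $h=\psi(g)(f-g)$ and (H1) with $h=\psi(g)(f-g)^2$. This gives
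$$
2\nu[T]\ \ge\ \nu[\Delta^2]+\nu\big[(\psi'/\gamma-\psi)\,\xi'^2\big]-\tfrac{13}{4}\zeta H^2. \tag{4}
$$

Define
$$
q=(u+\gamma g(x'))^2-g(x)^2=D_g^2+2g(x)D_g.
$$
Then $|q|\le H^2$ and $|q|\le2H|D_g|$. Using $1/\gamma\ge1+1/H$, then $1/\gamma\ge\gamma$, and then (2),
$$
\frac{\psi'}{\gamma}-\psi\ \ge\ \frac1H+\frac{\gamma g(x')^2-g(x)^2}{12H^2}\ \ge\ \frac1H+\frac{q-H}{12H^2}\ \ge\ \frac{q}{12H^2}. \tag{5}
$$

Expand $\xi'^2q=\xi^2q-2\xi\Delta q+\Delta^2q$ and bound the three terms.

- By (H2) with $h=(f-g)^2g$, we have $\nu[\xi^2q]\ge\nu[\xi^2D_g^2]-2\zeta H^4$.
- Pointwise, $2|\xi\Delta q|\le4H|\xi D_g||\Delta|\le\frac12\xi^2D_g^2+8H^2\Delta^2$.
- Pointwise, $\Delta^2q\ge-H^2\Delta^2$.

Hence
$$
\nu[\xi'^2q]\ge\tfrac12\nu[\xi^2D_g^2]-9H^2\nu[\Delta^2]-2\zeta H^4.
$$
Combining this with (4) and (5),
$$
\nu[T]\ \ge\ \frac18\nu[\Delta^2]+\frac{\nu[\xi^2D_g^2]}{48H^2}-\frac{41}{24}\zeta H^2.
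$$

Finally, $|\xi|\le H$ gives
$$
T^2\le(13/12)^2\,\xi^2(D_g-\Delta)^2\le\tfrac52(\xi^2D_g^2+H^2\Delta^2).
$$
Subtract $\nu[T^2]/(120H^2)$ from the previous bound and use $\frac18-\frac1{48}\ge\frac1{10}$. ∎

## B CONCENTRATION INEQUALITIES

Throughout Appendices B and C, Assumptions 1 and 2 hold and $m\ge C_\infty HL/\beta$. Set $N_0=(I+1)|\Pi|^2|\mathcal F|^2|\mathcal W|$, so that $10N_0e^{-L}=\delta/2$. Define
$$
\mathcal E_w(Y)=\tfrac1H\mathbb E_\mu[wY^2],\qquad \widehat{\mathcal E}_w(Y)=\tfrac1H\widehat{\mathbb E}_1[wY^2].
$$

**Lemma 4 (Critic tests).** *With probability at least $1-4N_0e^{-L}$, the following hold for every $U$.*

*(a) $Q_U^\pi\in\mathcal F_U(\pi,w)$ for every pair $(\pi,w)$.*

*(b) For every balanced pair $(\pi,w)$, we have $V_U^\pi\in\mathcal V_U(w)$. Moreover, all $f\in\mathcal F_U(\pi,w)$ and $v\in\mathcal V_U(w)$ satisfy*
$$
\mathcal E_w(D_U^\pi f-D_U^\pi Q_U^\pi)\le7220\beta,\qquad \mathcal E_w(D_Uv-D_UV_U^\pi)\le7220\beta.
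$$

*Proof.* Fix $U,\pi,w$, a candidate and a challenger. Let $T$ be the corresponding argument of $\Lambda_w$, and let $Z=wT/(240C_\infty H^2)$. Since $|T|\le\frac{13}{12}H^2$, we have $|Z|\le1/2$. Recall that $L/m\le\beta/(C_\infty H)$.

*The true function survives.* If the candidate is $Q_U^\pi$, then $\mathbb E_\mu Z=0$. If the candidate is $V_U^\pi$ and the pair is balanced, Lemma 2(c) gives $\mathbb E_\mu Z\le\beta/(C_\infty H)$. In both cases,
$$
\mathbb E\,e^{m\Lambda_w(T)}=(1+\mathbb E_\mu Z)^m\le e^{m\beta/(C_\infty H)}.
$$
By Markov's inequality, $\Lambda_w(T)\le2\beta/(C_\infty H)$ except with probability $e^{-L}$.

*Distant candidates are rejected.* Let the pair be balanced, and let the challenger be the true function. Write $Y$ for the difference between the TD errors of candidate and challenger. We claim that
$$
\mathbb E_\mu[wT]-\frac{\mathbb E_\mu[wT^2]}{120H^2}\ge\frac{H}{10}\mathcal E_w(Y)-2\beta H. \tag{6}
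$$

For state functions, apply Lemma 3 with $x=s$, $u=U(s,a)$, $x'=s'$ and the $w$-weighted data measure. Its hypotheses are Lemma 2(b) and (c).

For action value functions, also draw $a'\sim\pi(\cdot|s')$, and take $x=(s,a)$ and $x'=(s',a')$. Then (H1) is Lemma 2(b), and the left side of (H2) is zero. Our $T$ and $Y$ are the averages over $a'$ of the corresponding functions in Lemma 3. Averaging preserves means and does not increase second moments, so (6) follows.

Now use $(1+Z)^{-1}\le1-Z+2Z^2$ and $w^2\le C_\infty w$. By (6),
$$
\mathbb E_\mu[(1+Z)^{-1}]\le1-\lambda,\qquad\text{where }\lambda=\frac{\mathcal E_w(Y)/10-2\beta}{240C_\infty H}.
$$
Thus $\mathbb E\,e^{-m\Lambda_w(T)}\le e^{-m\lambda}$, and $\Lambda_w(T)\ge\lambda-L/m$ except with probability $e^{-L}$. If the candidate survives, then $\lambda\le3\beta/(C_\infty H)$. This rearranges to $\mathcal E_w(Y)\le7220\beta$.

Each of the four kinds of event involves at most $N_0$ choices. A union bound finishes the proof. ∎

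For the remaining estimates we use a standard inequality. If $X_1,\dots,X_m$ are i.i.d. copies of $X$ with $|X|\le t$, then with probability at least $1-2e^{-\lambda}$,
$$
\Big|\frac1m\sum_jX_j-\mathbb EX\Big|\le\frac{\mathbb EX^2}{t}+\frac{t\lambda}{m}. \tag{7}
$$
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm X/t}\le\exp(\pm\mathbb EX/t+\mathbb EX^2/t^2)$. Markov's inequality then yields (7).

**Lemma 5 (Uniform estimates).** *With probability at least $1-6N_0e^{-L}$, the following hold for all $w,\pi,\pi',f,g,U$. With $Y=D_U^\pi f-D_U^{\pi'}g$,*
$$
|(\widehat{\mathbb E}_1-\mathbb E_\mu)[wY]|\le\tfrac12\mathcal E_w(Y)+2\beta,\qquad |\widehat{\mathcal E}_w(Y)-\mathcal E_w(Y)|\le\tfrac12\mathcal E_w(Y)+8\beta. \tag{8}
$$
*With $X=w^2(D_U^\pi f)^2$,*
$$
|(\widehat{\mathbb E}_1-\mathbb E_\mu)[X]|\le\tfrac12\mathbb E_\mu[X]+\tfrac14\bar\sigma^2. \tag{9}
$$

*Proof.* Note that $|Y|\le2H$. Apply (7) with $\lambda=L$ three times:

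- to $wY$, with $t=2C_\infty H$;
- to $wY^2/H\in[0,4C_\infty H]$, with $t=8C_\infty H$;
- to $X\in[0,C_\infty^2H^2]$, with $t=2C_\infty^2H^2$.

In the last case, $tL/m\le2\beta^2m/L\le\bar\sigma^2/4$, because $\ell\le L$. Take a union bound. ∎

Let $G$ be the set of balanced pairs with $\sigma^2(\pi,w)\le\bar\sigma^2/2$. Fix a maximal matching $\mathcal M^\circ$ in $G$. It does not depend on the data and has at most $k$ elements. It is used only in the analysis.

**Lemma 6 (First-order estimates).** *With probability at least $1-\delta/2$, the following hold for every $U$. Each $(\pi^\circ,w^\circ)\in\mathcal M^\circ$ satisfies*
$$
|\widehat{\mathbb E}_1[w^\circ D_U^{\pi^\circ}Q_U^{\pi^\circ}]|\le\tfrac32\alpha,\qquad |\widehat{\mathbb E}_1[w^\circ U]-\rho_U(\pi^\circ)|\le\tfrac32\alpha+\beta. \tag{10}
$$
*Each $(\pi,w)\in\mathcal M$ satisfies*
$$
|\widehat\Gamma_U^2(\pi,w,f_U)-\Gamma_U(\pi,w,f_U)|\le\alpha\big(1+\mathbb E_\mu[w^2(D_U^\pi f_U)^2]/\bar\sigma^2\big). \tag{11}
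$$

*Proof.* Use (7) with $\lambda=\ell$ and $t=m\alpha/\ell\ge C_\infty H$. Its right side becomes $\alpha(1+\mathbb EX^2/\bar\sigma^2)$. Together with Lemma 2(a), this gives (10). For (11), condition on the first half of the data, which determines $\mathcal M$ and the witnesses. The total failure probability is at most $6(I+1)ke^{-\ell}=\delta/2$. ∎

## C PROPERTIES OF THE SHORTLIST

We work on the intersection of the events in Lemmas 4–6, which has probability at least $1-\delta$. Each argument below applies to every $U$, and we drop this subscript.

**Lemma 7 (Compatible pairs have small bias).** *If $(\pi,w)$ is compatible with witness $f$, then*
$$
|\Gamma(\pi,w,f)-\rho(\pi)|\le\alpha+10\beta,\qquad \mathcal E_w(D^\pi f-D^\pi Q^\pi)\le2\alpha+16\beta,\qquad \mathbb E_\mu[w^2(D^\pi f)^2]\le\tfrac52\bar\sigma^2.
$$

*Proof.* By Lemma 4(a), test (T1) applies with $g=Q^\pi$. Let $Y=D^\pi f-D^\pi Q^\pi$. By (8),
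$$
\mathcal E_w(Y)\le2\widehat{\mathcal E}_w(Y)+16\beta\le2\alpha+16\beta,\qquad |(\widehat{\mathbb E}_1-\mathbb E_\mu)[wY]|\le\widehat{\mathcal E}_w(Y)+10\beta.
$$
Since $\Gamma(\pi,w,Q^\pi)=\rho(\pi)$,
$$
|\Gamma(\pi,w,f)-\rho(\pi)|\le|\widehat\Gamma^1(\pi,w,f)-\widehat\Gamma^1(\pi,w,Q^\pi)|+\widehat{\mathcal E}_w(Y)+10\beta\le\alpha+10\beta.
$$
The last claim follows from (T2) and (9). ∎

**Lemma 8.** *Every $(\pi^\circ,w^\circ)\in\mathcal M^\circ$ is compatible.*

*Proof.* We show that $Q^\circ=Q^{\pi^\circ}$ is a witness. It survives by Lemma 4(a).

For (T1), take a surviving $g$ and put $Y=D^{\pi^\circ}g-D^{\pi^\circ}Q^\circ$. By Lemma 2(a), (8) and Lemma 4(b), the left side of (T1) is at most
$$
\beta+\big(\tfrac12\mathcal E_{w^\circ}(Y)+2\beta\big)+\big(\tfrac32\mathcal E_{w^\circ}(Y)+8\beta\big)\le14451\beta\le\alpha.
$$

Test (T2) follows from (9) and $\sigma^2(\pi^\circ,w^\circ)\le\bar\sigma^2/2$.

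For (T3), Lemma 4(b) gives $V^{\pi^\circ}\in\mathcal V(w^\circ)$. Also,
$$
\widehat\Gamma^1(\pi^\circ,w^\circ,Q^\circ)=\rho(\pi^\circ)+\widehat{\mathbb E}_1[w^\circ D^{\pi^\circ}Q^\circ].
$$
By (10), this is within $3\alpha+\beta\le4\alpha$ of $\widehat{\mathbb E}_1[w^\circ U]$. ∎

**Lemma 9 (A correct weight fixes the values of its partners).** *If $(\pi^\circ,w^\circ)\in\mathcal M^\circ$ and $(\pi,w^\circ)$ is compatible, then*
$$
|\rho(\pi)-\rho(\pi^\circ)|\le9\alpha+3631\beta.
$$

*Proof.* Let $f$ be the witness of $(\pi,w^\circ)$. Put $v=f(\cdot,\pi)$ and $Y=D^\pi f-D^{\pi^\circ}Q^{\pi^\circ}$.

The TD errors of true action values have conditional mean zero, so
$$
\mathbb E[Y\mid s,a]=\mathbb E[D^\pi f-D^\pi Q^\pi\mid s,a].
$$
Both $Y$ and $Dv-DV^{\pi^\circ}$ equal $\gamma(v-V^{\pi^\circ})(s')$ plus a function of $(s,a)$. Therefore
$$
\operatorname{Var}(Y\mid s,a)\le\mathbb E[(Dv-DV^{\pi^\circ})^2\mid s,a].
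$$
By (T3), $v\in\mathcal V(w^\circ)$. Jensen's inequality, Lemma 7 and Lemma 4(b) now give
$$
\mathcal E_{w^\circ}(Y)\le\mathcal E_{w^\circ}(D^\pi f-D^\pi Q^\pi)+\mathcal E_{w^\circ}(Dv-DV^{\pi^\circ})\le2\alpha+7236\beta.
$$
By (8) and (10),
$$
|\widehat\Gamma^1(\pi,w^\circ,f)-\Gamma(\pi,w^\circ,f)|\le|(\widehat{\mathbb E}_1-\mathbb E_\mu)[w^\circ Y]|+\tfrac32\alpha\le\tfrac52\alpha+3620\beta.
$$

Now compare consecutive terms of the sequence
$$
\rho(\pi),\quad \Gamma(\pi,w^\circ,f),\quad \widehat\Gamma^1(\pi,w^\circ,f),\quad \widehat{\mathbb E}_1[w^\circ U],\quad \rho(\pi^\circ).
$$
The four gaps are bounded by Lemma 7, the previous display, (T3) and (10), respectively. Their sum is at most
$$
(\alpha+10\beta)+(\tfrac52\alpha+3620\beta)+4\alpha+(\tfrac32\alpha+\beta)=9\alpha+3631\beta.\qquad∎
$$

## D PROOF OF MAIN RESULTS

### D.1 Proof of Theorem 2

For $(\pi,w)\in\mathcal M$, Lemma 7 and (11) give
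$$
|\widehat\Gamma^2_U(\pi,w,f_U)-\rho_U(\pi)|\le\tfrac72\alpha+\alpha+10\beta\le6\alpha.
$$
Multiplying by $H$ proves (a).

For (b), let $(\pi,w)\in G$. By maximality of $\mathcal M^\circ$, this pair shares its policy or its weight with some $(\pi^\circ,w^\circ)\in\mathcal M^\circ$. In either case, Lemma 2(a) gives $|\rho_U(\pi)-\rho_U(\pi^\circ)|\le2\beta$ for all $U$.

By Lemma 8 and maximality of $\mathcal M$, some $(\pi',w')\in\mathcal M$ has $\pi'=\pi^\circ$ or $w'=w^\circ$. In the second case we apply Lemma 9. In both cases,
$$
|\rho_U(\pi')-\rho_U(\pi)|\le9\alpha+3633\beta\le10\alpha\qquad\text{for all }U.
$$
Since $10H\alpha=5\epsilon/12$, (b) follows. ∎

### D.2 Proof of Theorem 1

The occupancy $d^{\pi^\star}=w^\star\mu$ is a mixture of occupancies, so it satisfies the state flow equation. Hence
$$
(B^{\pi^\dagger}d^{\pi^\star})(s,a)=\pi^\dagger(a|s)\,d^{\pi^\star}(s).
$$
Assumption 4 therefore says that $(\pi^\dagger,w^\star)$ is balanced. By Lemma 2(a),
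$$
|J_U(\pi^\dagger)-J_U(\pi^\star)|\le H\beta\le\epsilon/12.
$$

For a large enough $c$, we have $m\ge C_\infty HL/\beta$. By Lemma 2(d), we also have
$$
\sigma^2(\pi^\dagger,w^\star)\le\min\{2C_\infty H,\ C_{\ell_2}^2H^2\}\le\frac{m\epsilon^2}{1152H^2\ell}=\frac{\bar\sigma^2}{2}.
$$
On the event of Theorem 2, some shortlisted $\pi'$ is thus within $\epsilon/2$ of $\pi^\star$ in every signal.

Theorem 2(a) gives $\widehat J_{C_i}(\pi')\le\tau_i+3\epsilon/4$, so $\pi'$ is feasible in step 4 of SME. Theorem 2(a) extends to mixtures by linearity. Consequently,
$$
J_{C_i}(\bar\pi)\le\widehat J_{C_i}(\bar\pi)+\tfrac\epsilon4\le\tau_i+\epsilon,
$$
$$
J_R(\bar\pi)\ge\widehat J_R(\bar\pi)-\tfrac\epsilon4\ge\widehat J_R(\pi')-\tfrac\epsilon4\ge J_R(\pi')-\tfrac\epsilon2\ge J_R(\pi^\star)-\epsilon.\qquad∎
$$

### D.3 Proof of Corollary 1

The last paragraph of D.2 needs only a feasible comparator and a mixture of shortlisted policies within $\epsilon/2$ of it in every signal. By Lemma 2(d), when $n\ge n(\epsilon)$, Theorem 2(b) applies to every balanced pair. Replacing each component of the comparator by its shortlisted counterpart proves (a).

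For (b), put $\theta=\epsilon/(4H)$ and $\pi_c=(1-\theta)\pi^\star+\theta\pi_s$. Then
$$
J_{C_i}(\pi_c)\le\tau_i-\epsilon',\qquad J_R(\pi_c)\ge J_R(\pi^\star)-\epsilon/4.
$$
Both $\pi^\star$ and $\pi_s$ are within $\epsilon'/2$ of shortlisted policies. The same argument at accuracy $\epsilon'$ gives $J_{C_i}(\bar\pi)\le\tau_i$ and $J_R(\bar\pi)\ge J_R(\pi_c)-\epsilon'\ge J_R(\pi^\star)-\epsilon$. ∎

## E LOWER BOUND

We prove Theorem 3 with four families of instances. The first gives the $1/\epsilon^2$ term. The others give the $1/\epsilon$ term for $\Pi$, $\mathcal W$ and $\mathcal F$, respectively.

### E.1 Common Structure

Let $r=192\epsilon/H\le1/2$, and let $N\ge4$ be a power of two. Let $\Theta\subset\{\pm1\}^N$ consist of the $N-1$ nonconstant rows of the Sylvester–Hadamard matrix. These rows have mean zero and are pairwise orthogonal.

All costs are zero, the thresholds equal $H$, and $\mathcal F$ includes the zero function. The actions are $+$ and $-$. Policies play $+$ unless stated otherwise.

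The states include $s_0$, contexts $x\in[N]$, and absorbing states $y_0$ and $y_1$. The reward is $1$ at $y_1$, and $0$ at $s_0$, $y_0$ and the contexts. At $s_0$, the process stays with probability $\gamma$. Otherwise it moves to an *exit* state whose law depends on the action. No other state leads to $s_0$ or to a context. For a deterministic policy, therefore,
$$
J_R(\pi)=\frac{\gamma}{1+\gamma}\mathbb E[V_R^\pi(\text{exit})],\qquad d^\pi(s_0)=\frac1{1+\gamma},\qquad d^\pi(x)=\frac{\gamma\,\mathbb P(\text{exit}=x)}{(1+\gamma)H}\le\frac{\mathbb P(\text{exit}=x)}{2H}. \tag{12}
$$

We set $\mu(s_0,\pm)=1/C_\infty$. The contexts receive total mass at most $1/C_\infty$, as specified below. The rest is split equally between $(y_0,+)$ and $(y_1,+)$, so each gets at least $5/16\ge1/C_\infty$. The weight bound in Assumption 2 thus needs checking only at contexts.

In each family, $\mathcal F$ collects the action values that occur, and $\mathcal W$ collects the MIWs of the optimal policies. The optimal policy lies in $\Pi$, so Assumption 4 holds.

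### E.2 The Four Families

In Families 1 and 2, $\Pi=\{\pi_\theta:\theta\in\Theta\}$ with $\pi_\theta(x)=\theta(x)$. At a context, action $+$ leads to $y_1$ and action $-$ leads to $y_0$. At $s_0$, action $-$ exits to $y_0$. There is one instance for each $\theta\in\Theta$.

**Family 1.** Action $+$ exits to $x$ with probability $(1+r\theta(x))/N$. We set $\mu(x,\pm)=1/(C_\infty HN)$. By (12) and orthogonality,
$$
J_R(\pi_{\theta'})=\frac{\gamma^2H}{2(1+\gamma)}\big(1+r\mathbf 1\{\theta'=\theta\}\big).
$$
So $\pi_\theta$ beats every other policy by at least $rH/12=16\epsilon$. Its MIW is at most $C_\infty$ by (12). The reward action value of $\pi_{\theta'}$ depends only on whether $\theta'=\theta$. Hence $|\Pi|,|\mathcal W|\le N$ and $|\mathcal F|\le3$.

**Family 2.** Action $+$ exits to $x$ with probability $r(1+\theta(x))/N$, and to $y_0$ with probability $1-r$. We set $\mu(x,+)=r(1+\theta(x))/(C_\infty HN)$ and $\mu(x,-)=0$. Now
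$$
J_R(\pi_{\theta'})=\frac{\gamma^2Hr}{2(1+\gamma)}\big(1+\mathbf 1\{\theta'=\theta\}\big),
$$
so the gap is again at least $16\epsilon$, and $|\mathcal F|\le3$.

The MIW of $\pi_\theta$ can be taken to equal $\gamma C_\infty/(1+\gamma)$ at every $(x,+)$ and zero at every $(x,-)$. Its other values do not depend on $\theta$. Hence $|\mathcal W|=1$ and $|\Pi|\le N$.

In Families 3 and 4, $\Pi=\{\pi_+,\pi_-\}$, indexed by the action at $s_0$. There is one instance for each $\theta\in\Theta$, and a *null* instance with $\theta\equiv0$. They share the following structure.

- At $s_0$, action $+$ has the same exit law as in Family 2.
- From a context $x$, both actions lead to a state $u_+$ with probability $(1+\theta(x))/2$, and to a state $u_-$ otherwise.
- We set $\mu(x,+)=r/(C_\infty HN)$ and $\mu(x,-)=0$. By (12), this bounds the weights at contexts by $C_\infty$.

In each family, $J_R(\pi_+)$ will take one value in the null instance and one common value in all the others. At $s_0$, action $-$ exits to $y_1$ or $y_0$ with fixed probabilities, chosen to make $J_R(\pi_-)$ the midpoint of these two values. This is possible because both values lie in $[0,\gamma H/(1+\gamma)]$.

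**Family 3.** Take $(u_+,u_-)=(y_1,y_2)$, where $y_2$ is a new state with reward $1$ and no data mass. It is absorbing when $\theta\in\Theta$, and it leads to $y_0$ in the null instance. Then
$$
J_R(\pi_+)=\frac{\gamma^2rH}{1+\gamma}\quad(\theta\in\Theta),\qquad J_R(\pi_+)=\frac{\gamma^2r(H+1)}{2(1+\gamma)}\quad(\text{null}).
$$
The difference is $\gamma^3rH/(2(1+\gamma))\ge8\epsilon$. The optimal policy is $\pi_+$ for $\theta\in\Theta$ and $\pi_-$ in the null instance. In neither case does it visit $y_2$, so its MIW exists.

For $\theta\in\Theta$, every context has value $\gamma H$, so the action values do not depend on $\theta$. Hence $|\mathcal F|\le5$ and $|\mathcal W|\le N$.

**Family 4.** Take $(u_+,u_-)=(y_0,y_1)$. Then $J_R(\pi_+)=0$ for $\theta\in\Theta$. In the null instance, $J_R(\pi_+)=\gamma^2rH/(2(1+\gamma))\ge16\epsilon$.

The optimal policy is $\pi_+$ in the null instance and $\pi_-$ otherwise. The occupancy of $\pi_-$ does not depend on $\theta$. Hence $|\mathcal W|\le2$ and $|\mathcal F|\le2N+1$.

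### E.3 Proof of Theorem 3

In every instance, the optimal policy beats all other members of $\Pi$ by at least $4\epsilon$. An $\epsilon$-optimal mixture must therefore give it weight at least $3/4$.

Let $\mathbb P_\theta$ be the law of one sample, and let $\mathbb P_0$ be the law obtained by putting $\theta\equiv0$ in the construction. The likelihood ratio $Z_\theta=d\mathbb P_\theta/d\mathbb P_0$ equals $1$ except on the following transitions.

- In Family 1, it equals $1+r\theta(x)$ on $(s_0,+,x)$. These transitions have total $\mathbb P_0$-mass $1/(C_\infty H)$.
- In Families 2–4, it equals $1+\theta(x)$ on $(s_0,+,x)$, and $1\pm\theta(x)$ on transitions out of $x$. Each of these two groups has $\mathbb P_0$-mass $r/(C_\infty H)$.

Within each group, $x$ is uniform under $\mathbb P_0$. Since the rows are balanced and orthogonal,
$$
\mathbb E_0[Z_\theta Z_{\theta'}]=1+\kappa\mathbf 1\{\theta=\theta'\},\qquad
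\kappa=\begin{cases}r^2/(C_\infty H)&\text{in Family 1},\\ 2r/(C_\infty H)&\text{in Families 2–4}.\end{cases} \tag{13}
$$
Below, any randomness of the learner is included in the sample space.

**Families 1 and 2.** Let $A_\theta$ be the event that the output gives $\pi_\theta$ weight at least $3/4$. These events are disjoint, and $\mathbb P_\theta^n(A_\theta)\ge3/4$. By Cauchy–Schwarz and (13),
$$
9/16\le(1+\kappa)^n\,\mathbb P_0^n(A_\theta).
$$
Summing over $\theta$ gives $(1+\kappa)^n\ge9(N-1)/16\ge N^{1/3}$. Thus $n\ge\log N/(3\kappa)$.

In Family 1, distinct $\theta,\theta'$ also satisfy $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\chi^2(\mathbb P_\theta\|\mathbb P_{\theta'})\le4\kappa$, because $r\le1/2$. The Bretagnolle–Huber inequality [15, Lemma 2.6] states that $\mathbb P(A^c)+\mathbb Q(A)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$. Applied to $A_\theta$, it gives $n\ge\log(1/(4\delta))/(4\kappa)$. Together, the two bounds give $n\ge c'\log(N/\delta)/\kappa$.

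**Families 3 and 4.** The output distinguishes $\mathbb P_0^n$ from $\overline{\mathbb P}=\frac1{N-1}\sum_{\theta\in\Theta}\mathbb P_\theta^n$ with both error probabilities at most $1/4$. Their total variation distance is therefore at least $1/2$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, equation (13) gives
$$
1\le\chi^2(\overline{\mathbb P}\,\|\,\mathbb P_0^n)=\frac{(1+\kappa)^n-1}{N-1}.
$$
Thus $n\ge\log N/\kappa$.

**Choice of $N$.** In Families 1–4, take $N$ to be the largest power of two not exceeding
$$
\min\{N_\Pi,N_{\mathcal W}\},\qquad N_\Pi,\qquad N_{\mathcal W},\qquad (N_{\mathcal F}-1)/2,
$$
respectively. Then $N\ge4$ and all three size limits hold. Substituting $r=192\epsilon/H$, the four families require, up to universal constants,
$$
\frac{C_\infty H^3\log(\min\{N_\Pi,N_{\mathcal W}\}/\delta)}{\epsilon^2},\qquad \frac{C_\infty H^2\log N_\Pi}{\epsilon},\qquad \frac{C_\infty H^2\log N_{\mathcal W}}{\epsilon},\qquad \frac{C_\infty H^2\log N_{\mathcal F}}{\epsilon}
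$$
samples. The largest of these is at least a quarter of their sum. Choosing that family proves the theorem. ∎
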